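# On the Efficiency of Borda Counting for Top-$k$ Selection from $m$-wise Partial Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borda counting selects the top-$k$ of $n$ items from rankings of $m$-sized subsets without assuming a model. We ask how much it loses when the Plackett-Luce model does hold, and which scoring system loses the least. On each instance, we compare its error exponent with that of the best estimator that knows the weights but not their labels. For selecting the winner, linear scores retain a fraction $3/4-O(\delta)$ of the optimal exponent, where $\delta$ is the log-ratio of the two largest weights, and a positive absolute fraction for every $\delta$. These bounds are uniform in $n$, $m$ and the other weights. Conversely, as $m$ grows, no scoring system guarantees more than $3/4$, and the guarantees of the Dowdall and quadratic systems tend to zero. For top-$k$ selection with small $\delta$ and $2k\le n$, the worst-case efficiency of linear scores has order exactly $1/(1+km/n)$, and the bound $3/4$ persists when $km=o(n)$.

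## I. Introduction

Rank aggregation combines rankings of small groups of items into a conclusion about all of them. One approach fits a parametric model, usually the Plackett-Luce (PL) model. Jang et al. [3] obtained the order of the sample complexity of top-$k$ selection in this model, and Chen, Gao and Zhang [4] found sharp constants for pairwise data. Han and Xu [5] derived the asymptotic laws of likelihood and rank-breaking estimators when both $m$ and the dynamic range of the weights are bounded.

Another approach is to count. Shah and Wainwright [2] proved that counting wins is minimax optimal up to constants for pairwise data, and Nguyen [6] treated choice data. Chen, Zhou, Tian and Shen [1] analyzed Borda counting on $m$-wise rankings with an arbitrary fixed scoring system. They showed that under the PL model every scoring system orders the expected scores consistently with the weights. In their simulations the linear system beat the other systems tested, and came close to a spectral likelihood method when the observation probability was high.

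This raises a question that minimax bounds do not address. *When the PL model is correct, how much can counting lose on a given instance, and which scoring system has the smallest worst-case loss?*

The closest framework is that of Garg et al. [7], who expressed the error exponents of positional rules and compared rules for a given ranking distribution. We seek a guarantee for all weights against all estimators, in the spirit of the Hodges-Lehmann bound for the Wilcoxon test [8]. The number $3/4$ is classical as the Pitman efficiency of Wilcoxon scores relative to Savage scores for exponential data [9], [10]. Here that calculation corresponds to long rankings of nearly equal items. What is new is that no other configuration is worse, and that no other scoring system has a better worst case.

The contributions are as follows.

- We prove that linear scores select the winner with efficiency at least $3/4-O(\delta)$, and at least an absolute constant for all $\delta$. No bound on $m$ or on the dynamic range is needed.
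- We prove a matching converse over all scoring systems.
- We determine the order of the worst-case efficiency for top-$k$ selection, and show how to keep a constant efficiency when rankings are missing at random.

Section II sets up the problem. Section III states the main theorems, and Section IV treats missing rankings. Sections V and VI contain the proofs. The key inequality is proved in the appendix.

## II. Notation and Preliminaries

### A. Rankings and the counting algorithm

Let $2\le m\le n$. In each of $r$ rounds, every $m$-sized set $\mathcal A\subseteq[n]$ is ranked independently. Except in Section IV, all rankings are observed, which is the case $p=1$ of [1].

The weights are $w_1\ge\dots\ge w_n\ge0$, with $w_k>w_{k+1}>0$. A PL ranking lists the items in increasing order of independent exponential clocks $T_i$ of rates $w_i$. Items of weight zero come last, in uniformly random order. Our upper bounds on the error probability do not depend on their internal order. We normalize
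$$w_{k+1}=1,\qquad w_k=\gamma=e^{\delta}.$$

A scoring system is a non-increasing vector $\vec\beta$, and position $j$ earns $\beta_j$. The algorithm returns the set $\tilde{\mathcal S}_k$ of the $k$ items with the largest cumulative scores $W_a$, with ties broken at random. The *linear* system is $\beta_j=m-j$.

### B. Error exponents and efficiency

Let $P_r^*$ be the minimum, over all estimators, of the maximum error probability over all relabelings of $\vec w$. The estimator may depend on $\vec w$. Define
$$E_{\vec\beta}=\liminf_{r\to\infty}\frac{-\log\mathbb P[\tilde{\mathcal S}_k\ne[k]]}{r},\qquad E^*=\limsup_{r\to\infty}\frac{-\log P_r^*}{r}.$$
The *efficiency* of $\vec\beta$ on the instance is $E_{\vec\beta}/E^*\le1$.

We use two standard results [11].

*Chernoff's theorem.* The best exponent for testing between laws $P,Q$ with a common finite support is $-\min_{0\le t\le1}\log\sum P^tQ^{1-t}$. Let $P$ be the law of one round, and let $Q$ be the law with items $k$ and $k+1$ exchanged. By symmetry and convexity $t=1/2$ is optimal, so
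$$E^*\le\mathcal B:=-\log\sum\sqrt{PQ}.\tag{1}$$

*Cramér's theorem.* Suppose $Z$ takes finitely many values, some negative. The probability that $r$ independent copies have a negative sum has exponent $\sup_{\lambda\ge0}-\log\mathbb Ee^{-\lambda Z}$. If the law varies on a fixed finite set, with $\mathbb EZ\downarrow0$ and variance bounded away from zero, this exponent is asymptotic to $(\mathbb EZ)^2/(2\operatorname{Var}Z)$.

### C. Parameters of an instance

Put
$$\rho=\binom{n-1}{m-1},\qquad \pi=\frac{m-1}{n-1},\qquad \pi'=\frac{m-2}{n-2}\le\pi,\qquad \eta=\pi(k-1),$$
with $\pi'=0$ if $m=2$. One, two and three given items lie in $\rho$, $\rho\pi$ and $\rho\pi\pi'$ subsets, respectively. Any $j+1$ given items lie in at most $\rho\pi^j$ subsets.

Items other than $k$ and $k+1$ are *opponents*. Opponent $i$ is *strong* if $i<k$, and *weak* otherwise. Let
$$c(s)=\frac{s}{(1+s)^2},\qquad c_i=c(w_i),\qquad q(s,t)=\frac{st}{1+s+t}.$$
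The function $c$ increases on $[0,1]$ and decreases afterwards, and $q\le1/3$ on $[0,1]^2$. With sums over opponents, and over ordered pairs in $G$, define
$$C=\sum_i c_i,\quad C'=\sum_i\frac{2c_i}{2+w_i},\quad F=\sum_i c_i\frac{1+2w_i}{2+w_i},\quad G=\sum_{i\ne j}c_ic_j\big(1+q(w_i,w_j)\big),$$
$$\kappa=\pi\big(C+\tfrac12\big),\qquad V=\kappa+\pi\pi'(F+G).$$
The letter $K$ and the notation $O(\cdot)$ stand for absolute constants, which may change between occurrences.

## III. Efficiency of Top-$k$ Selection

### A. Main Result

**Theorem 1.** *For all $n,m,k,r$ and $\vec w$, linear scores satisfy*
$$\mathbb P[\tilde{\mathcal S}_k\ne[k]]\le k(n-k)\exp\Big(-\frac{3/4-K\delta}{1+10\eta}\,r\mathcal B\Big).\tag{2}$$
*If $k=1$, the error probability is also at most $(n-1)e^{-r\mathcal B/K}$. In particular, the efficiency of winner selection is at least $\max\{3/4-K\delta,\,1/K\}$.*

For $\epsilon>0$, let $\operatorname{eff}(\vec\beta,\epsilon)$ be the infimum of the efficiency for $k=1$, over all $n\ge m$ and all weights with $\delta\le\epsilon$.

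**Theorem 2.** *For every $\epsilon>0$,*
$$\limsup_{m\to\infty}\ \sup_{\vec\beta}\ \operatorname{eff}(\vec\beta,\epsilon)\le\frac34.$$
*For the Dowdall system $\beta_j=1/j$ and the quadratic system $\beta_j=(m^2-j^2)/(m^2-1)$, we have $\operatorname{eff}(\vec\beta,\epsilon)\to0$.*

**Theorem 3.** *For all $n,m,k$ with $2k\le n$, there are weights with arbitrarily small $\delta$ on which linear scores have efficiency at most $K/(1+\eta)$.*

### B. Analysis of the Efficiency Bounds

1. Theorems 1 and 2 give
$$\lim_{\epsilon\to0}\ \inf_m\ \sup_{\vec\beta}\ \operatorname{eff}(\vec\beta,\epsilon)=\frac34,$$
and the linear system attains this value. In a close race, as the target error tends to zero, counting needs at most $4/3+O(\delta)$ times as many rounds as any estimator, including maximum likelihood.
2. Theorems 1 and 3 show that, for small $\delta$ and $2k\le n$, the worst-case efficiency of linear scores has order $1/(1+km/n)$. It stays bounded away from zero exactly when a typical subset contains boundedly many top items.
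3. The constant $3/4$ is established up to the term $K\delta$. For large gaps and $k=1$ we prove only an absolute constant. Also, Theorem 2 lets $m$ grow with $\epsilon$ fixed, so it does not identify the best system for a given $m$.

### C. Proof Outline of Theorem 1

The theorem follows from three propositions, which are proved in Section V.

**Proposition 1.** *We have $\mathcal B\le\frac14e^{2\delta}\rho\delta^2\Phi$ for each of the following choices of $\Phi$:*

*(a) $\Phi=\min\{1,\frac43\kappa\}$;*

*(b) if $k\ge2$, $\ \Phi=\min\{2,1+\frac32\eta\}\,\frac{4\kappa}{3+4\kappa}$;*

*(c) if $k=1$ and $h$ is any real number,*
$$\Phi=(1-h)^2+\pi\big(\tfrac23h-\tfrac19h^2\big)+\tfrac43h^2\pi\big[(1-\pi')C+\tfrac89\pi'C'\big].$$

**Proposition 2.** *Let $\delta\le1/24$, and let $h>0$ satisfy $h(1+4\kappa+\eta)\le3$ and $hV\le\frac32\kappa$. Then linear scores satisfy*
$$\mathbb P[W_{k+1}\ge W_k]\le\exp\Big(-r(1-K\delta)\frac{\rho\delta^2}4\,(2h\kappa-h^2V)\Big).$$

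**Proposition 3.** *There is an absolute constant $\delta_1$ such that, if $k=1$ and $\delta\ge\delta_1$, linear scores satisfy $\mathbb P[W_b\ge W_1]\le e^{-r\mathcal B/60}$ for every $b\ge2$.*

*Proof of Theorem 1.* For (2) we may assume $\delta\le1/24$, by enlarging $K$. By the union bound it suffices to bound $\mathbb P[W_b\ge W_a]$ for $a\le k<b$.

Lower $w_a$ to $\gamma$ and raise $w_b$ to $1$. Coupling the clocks shows that this can only increase that probability. In the modified instance, $a$ and $b$ play the roles of $k$ and $k+1$, and $C$ and $\kappa$ have not decreased. Below, a subscript $0$ marks the original instance, and unmarked parameters refer to the modified one.

*Case $k\ge2$.* Weak pairs contribute at most $\frac43C^2$ to $G$. Since $c_i(1+q(w_i,w_j))\le c_i(1+w_i)\le1$, the other pairs contribute at most $2(k-1)C$. Also $F\le2C$ and $\pi\le\eta$. Hence $V\le\kappa(1+\frac43\kappa+4\eta)$. The choice $h=(1+\frac43\kappa+4\eta)^{-1}$ is admissible in Proposition 2, and
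$$2h\kappa-h^2V\ge h\kappa\ge\frac{3/4}{1+4\eta}\cdot\frac{4\kappa_0}{3+4\kappa_0}.$$
Since $(1+4\eta)\min\{2,1+\frac32\eta\}\le1+10\eta$, Proposition 1(b) gives (2).

*Case $k=1$.* Put $\sigma=\frac43\pi C$ and $h=1/(1+\sigma)$. Here $G\le\frac43C^2$ and $F\le C$, so $V\le\kappa(1+\frac32\sigma)$. Also $1+4\kappa\le3(1+\sigma)$, so $h$ is admissible. Using $h\sigma=1-h$,
$$\tfrac43(2h\kappa-h^2V)\ge1-h+\tfrac23\pi(2h-h^2)-\tfrac43h^2\pi\pi'F.\tag{3}$$

We claim that $\frac89C_0'\le\frac53C-F$. An unchanged opponent of weight $s\le1$ contributes $\frac{16c(s)}{9(2+s)}$ to the left side and $\frac{(7-s)c(s)}{3(2+s)}$ to the right side, which is no smaller. The raised opponent contributes $1/6$ to the right side. It contributes at most $16/99$ to the left side, because for $s>0$
$$\frac{2+s}{c(s)}=s^2+4s+5+\frac2s\ge5s+\frac2s+\frac{19}4>11.$$
The claim follows. Proposition 1(c), applied to the original instance with this $h$, therefore has
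$$\Phi\le1-h+\pi\big(\tfrac23h-\tfrac19h^2\big)+\tfrac23\pi h(1-h)-\tfrac43h^2\pi\pi'F.$$
This is the right side of (3) minus $\pi h^2/9$, which proves (2).

In this case we also have $2h\kappa-h^2V\ge h\kappa/2\ge\min\{1,\kappa_0\}/5$. Hence there is an absolute $\delta_0\in(0,1/24]$ such that every instance with $k=1$ and $\delta\le\delta_0$ satisfies, with its own $\kappa$,
$$\mathbb P[W_b\ge W_1]\le\exp\big(-r\rho\delta^2\min\{1,\kappa\}/40\big).\tag{4}$$
Take $\delta_0$ small enough that $K\delta_0\le1/4$ in (2). The second assertion then follows from (2) for $\delta\le\delta_0$, and from Proposition 3 for $\delta\ge\delta_1$. In between, lower $w_1$ to $e^{\delta_0}$ and compare (4) with Proposition 1(a). ∎

## IV. Randomly Missing Rankings

Now let each ranking be observed independently with probability $p<1$, as in [1], and let $k=1$.

Summing linear scores then has no uniform guarantee. Take $m=2$ and $\vec w=(e^\delta,1,0,\dots,0)$, and let $\delta\to0$. The score difference of the first two items in one round has mean asymptotic to $p\delta/2$ and variance at least $2(n-2)p(1-p)$. The exponent is thus $O(p\delta^2/((1-p)n))$, although order $p\delta^2$ is attainable by the next theorem.

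The remedy is to count losses. Charge $j-1$ for position $j$ in each observed ranking, and select the item with the smallest total.

**Theorem 4.** *For $k=1$ and $0<p\le1$ we have $E^*\le p\mathcal B$, where $\mathcal B$ is as defined for $p=1$. Loss counting errs with probability at most*
$$(n-1)\exp\Big(-\frac{3/4-K\delta}{4-3p}\,rp\mathcal B\Big).$$

The proof adapts that of Proposition 2 and is given in the appendix.

## V. Proof Details of Theorem 1

The following lemma bounds the Fisher information that a ranking carries about the log-weight of its strongest item. It is proved in the appendix.

**Lemma 1.** *Let $T$ and $T_i$ be finitely many independent exponential clocks, of rates $1$ and $s_i\in[0,1]$ respectively. Put $S=\sum_is_i\mathbf 1\{T_i>T\}$ and $\sigma=\frac43\sum_ic(s_i)$. Then*
$$\mathbb E\frac S{1+S}\le\frac{\sigma}{1+\sigma}=\min_{h\in\mathbb R}\big[(1-h)^2+h^2\sigma\big].$$

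*Proof of Proposition 1.* Let $u=\sqrt\gamma$ and $\omega=(u-1)^2/u\le e^{\delta/2}\delta^2/4$. For a set $A$ of opponents, let $P_v$ be the law of the ranking of $A$ together with one extra item of weight $v$. Put $B(A)=\sum\sqrt{P_\gamma P_1}$.

Let $D$ be the number of opponents ahead of the extra item. Let $S_j$ be the opponent weight remaining after the first $j$ positions. As a function of $v$, the probability of a ranking is proportional to $v\prod_{j=0}^D(v+S_j)^{-1}$. By Jensen's inequality,
$$-2\log B(A)\le\mathbb E_u\log\frac{P_u^2}{P_\gamma P_1}=\mathbb E_u\sum_{j=0}^D\log\Big(1+\frac{(u-1)^2S_j}{(u+S_j)^2}\Big).$$
Given the first $j$ positions and $D\ge j$, the event $D=j$ has probability $u/(u+S_j)$. Hence
$$-2\log B(A)\le\omega I(A),\qquad I(A):=\mathbb E_u\frac{S_D}{u+S_D}.$$
Apply Lemma 1 to the weak opponents with rates $w_i/u$. Use the subadditivity of $x/(1+x)$ for the strong ones, and note that $c(s/u)\le uc(s)$. For every $h$ this gives
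$$I(A)\le(1-h)^2+\tfrac43uh^2\sum_{i\in A\text{ weak}}c_i+u\sum_{i\in A\text{ strong}}c_i.\tag{5}$$

The quantity $\mathcal B$ is a sum over subsets. The two subsets $A\cup\{k\}$ and $A\cup\{k+1\}$ together contribute $-2\log B(A)$.

On $A\cup\{k,k+1\}$, the two laws agree until the first of $k,k+1$ is placed. Let $A'$ be the set of opponents remaining at that moment. This subset contributes
$$-\log\Big(\frac{2u}{1+u^2}\,\mathbb EB(A')\Big)\le\frac\omega2\big(1+\mathbb EI(A')\big).$$
Therefore $\mathcal B\le\omega\rho\mathcal J$, where
$$\rho\mathcal J=\sum_{|A|=m-1}I(A)+\frac12\sum_{|A|=m-2}\big(1+\mathbb EI(A')\big).$$
The two sums have $\rho(1-\pi)$ and $\rho\pi$ terms. A given opponent occurs in $\rho\pi(1-\pi')$ and $\rho\pi\pi'$ of them, respectively. In particular $\mathcal J\le1$.

Put $\kappa^+=\pi(\frac12+\sum_{i<k}c_i)$. Using the same $h$ in both sums,
$$\mathcal J\le u\big[(1-h)^2+\tfrac43h^2(\kappa-\kappa^+)+\kappa^+\big].$$
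Taking $h=1$ proves (a). With $h=3/(3+4\kappa)$ the bracket is at most $(1-h)(1+2\kappa^+)$, and $\kappa^+\le\frac34\eta$ when $k\ge2$. Together with (a) and $\min\{1,x\}\le2x/(1+x)$, this proves (b).

For (c), use (5) with $h$ in the first sum and $\frac43h$ in the second, together with
$$\mathbb P[i\in A']=\frac{1+\gamma}{1+\gamma+w_i}\le\frac{2\gamma}{2+w_i}.$$
Collecting terms gives $\mathcal J\le u\gamma\Phi$. ∎

*Proof of Proposition 2.* Write $a=k$ and $b=k+1$. In one round, let $Y_{\mathcal A}$ be the score of $a$ minus that of $b$ in $\mathcal A$, and let $Y=\sum_{\mathcal A}Y_{\mathcal A}$.

*Mean and variance.* The score of an item $i\in\{a,b\}$ is a sum of indicators $\chi_{ij}=\mathbf 1\{T_i<T_j\}$. Hence
$$\mathbb EY=\rho\pi(\gamma-1)\Big[\frac1{\gamma+1}+\sum_i\frac{w_i}{(\gamma+w_i)(1+w_i)}\Big]=(1+O(\delta))\rho\kappa\delta.\tag{6}$$
Indicators of disjoint pairs are independent. Moreover $\operatorname{Var}\chi_{ij}=c(w_j/w_i)$, and
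$$\Gamma_{i;jl}:=\operatorname{Cov}(\chi_{ij},\chi_{il})=\frac{w_iw_jw_l}{(w_i+w_j)(w_i+w_l)(w_i+w_j+w_l)}.$$
At $\delta=0$, the variance of $Y$ has three parts.

- Single pairs contribute $\rho\pi(2C+1)$.
- Triples with exactly two opponents contribute $2\rho\pi\pi'G$.
- Each triple $\{a,b,i\}$ contributes $\rho\pi\pi'$ times $4\Gamma_{a;bi}+4\Gamma_{b;ai}-2\Gamma_{i;ab}=2c_i\frac{1+2w_i}{2+w_i}$.

In the last expression, the negative term is at most half the sum of the positive ones. For $\delta>0$, each term changes by a factor $1+O(\delta)$. Thus
$$\operatorname{Var}Y=(1+O(\delta))\,2\rho V.\tag{7}$$

*Higher moments.* For $v\in\{a,b\}\cap\mathcal A$, let $D_v$ count the items ahead of $v$ that are not strong. Let $U_v$ count the strong items behind $v$. The score of $v$ is $U_v-D_v$ plus a constant depending on $\mathcal A$. From $1-e^{-wt}\le wt$ and $\mathbb ET_v^i=i!/w_v^i$,
$$\sum_{\mathcal A\ni v}\mathbb E\binom{D_v}i\le\rho\Big(\frac\pi{w_v}\sum_{l\ge k,\ l\ne v}w_l\Big)^i.\tag{8}$$
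This is at most $\rho(4\kappa)^i$, because $\gamma\le2$ and $w_l\le4c_l$ for weak $l$.

Item $v$ beats a strong item $l$ with probability at most $2/(1+w_l)\le4c_l$. Hence $\sum_{\mathcal A\ni v}\mathbb E\binom{U_v}i\le4\rho\kappa\eta^{i-1}$.

Put $L=1+4\kappa+\eta$. Every integer $Z\ge0$ satisfies
$$Z^j\le j!\binom{Z+j-1}j=j!\sum_{i=1}^j\binom{j-1}{i-1}\binom Zi.$$
So each of the four counts has $\sum_{\mathcal A}\mathbb EZ^j\le4\rho\kappa\,j!\,L^{j-1}$, and
$$\sum_{\mathcal A}\mathbb E|Y_{\mathcal A}-\mathbb EY_{\mathcal A}|^j\le4\rho\kappa\,8^jj!\,L^{j-1}.\tag{9}$$

Take $\lambda=\delta h/2$, so that $8\lambda L\le12\delta\le1/2$. Apply $\log x\le x-1$ to each centered moment generating function and expand. By (9),
$$-\log\mathbb Ee^{-\lambda Y}\ge\lambda\mathbb EY-\frac{\lambda^2}2\operatorname{Var}Y-O(\rho\kappa\lambda^3L^2).$$
By (6) and (7), the right side is at least $\frac14\rho\delta^2[2h\kappa-h^2V-O(\delta h\kappa)]$. Since $2h\kappa-h^2V\ge h\kappa/2$, Markov's inequality completes the proof. ∎

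*Proof of Proposition 3.* Put $\bar S=\pi\sum_{i\ge2}w_i$ and $M=\log\min\{1+\bar S,\gamma\}$.

The event that the extra item comes first gives $B(A)\ge1/(1+\sum_{i\in A}w_i)$. Revealing the clocks can only decrease the Bhattacharyya coefficient, so also $B(A)\ge2\sqrt\gamma/(1+\gamma)\ge\gamma^{-1/2}$. The decomposition of $\mathcal B$ above and concavity now give
$$\mathcal B\le\rho(2M+\pi\log\gamma).$$

Let $y=1+\sqrt\gamma/(1+\bar S)$, and let $D_v$ be the number of items ahead of $v$. By the Markov and Cauchy-Schwarz inequalities, $\mathbb P[W_b\ge W_1]\le e^{-r(\Lambda-\Lambda')/2}$, where
$$\Lambda=-\sum_{\mathcal A\ni b}\log\mathbb Ey^{-D_b},\qquad\Lambda'=\sum_{\mathcal A\ni1}\log\mathbb Ey^{D_1}.$$
Inequality (8) holds for all $\delta$. With Jensen's inequality it gives, for large $\gamma$,
$$\Lambda'\le-\rho\log\big(1-(y-1)\bar S/\gamma\big)\le2\rho M/\sqrt\gamma.$$

To bound $\Lambda$ from below, raise $w_b$ to $1$ and put $\vartheta=1-1/y$. Given $T_b=t$, the other items are ahead of $b$ independently, with probabilities at least $\min\{1,w_i\}(1-e^{-t})$. By Maclaurin's inequality, the average of $\mathbb E[y^{-D_b}\mid T_b=t]$ over $\mathcal A\ni b$ is at most $\exp(-\vartheta\bar S(1-e^{-t}))$. Integrating, and using $x/(1-e^{-x})\ge1+x/2$, gives
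$$\Lambda\ge\rho\log(1+\vartheta\bar S/2).$$

If $\bar S\ge\gamma^{1/4}$, then $\vartheta\bar S\ge\gamma^{1/4}/3$. Otherwise $y\ge\gamma^{1/4}/2\ge2$, so $\Lambda\ge\frac\rho4\log(1+\bar S)$. In this second case, each of the $\rho\pi$ subsets containing $1$ and $b$ also has $\mathbb Ey^{-D_b}\le1/y+1/\gamma\le3\gamma^{-1/4}$.

In both cases, for large $\gamma$, we obtain $\Lambda\ge\frac\rho5\max\{M,\pi\log\gamma\}\ge\mathcal B/15$ and $\Lambda'\le\Lambda/2$. ∎

## VI. Proofs of Theorems 2 and 3

For Theorem 2 we use only instances with $n=m$, and we may assume $\epsilon\le\delta_0$. Suppose $\operatorname{eff}(\vec\beta,\epsilon)\ge\theta>0$. Let $R_i$ be the position of item $i$, and let $\psi(j)=\beta_1-\beta_j$.

We have $\psi(2)>0$, since otherwise the weights $(e^\epsilon,1,0,\dots,0)$ always produce a tie. Normalize $\psi(2)=1$. We show that any positive efficiency forces $\psi$ to grow at most linearly, while an efficiency above $3/4$ forces it to grow faster.

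**Lemma 2.** *For all $j\le m$ we have $\psi(j)\le K'j$, where $K'$ depends only on $\theta$ and $\epsilon$.*

*Proof.* Let $N=j-2\ge1$ and $s=\theta\epsilon^2/240$. Take the weights $e^\epsilon$ and $1$, then $N$ weights equal to $s/N$, then zeros. Here $\kappa\ge1/2$, so (4) gives $E^*\ge\epsilon^2/80$ and $E_{\vec\beta}\ge3s$. By Cramér's theorem, some $\lambda\ge0$ satisfies
$$\mathbb Ee^{\lambda(\psi(R_1)-\psi(R_2))}\le e^{-2s}.$$
The event $R_2\le2$ has probability at least $1/(1+s)\ge e^{-s}$, which forces $\lambda\ge s$. The event $\{R_2=1,R_1=j\}$ has probability
$$\frac1{e^\epsilon+1+s}\prod_{i=1}^N\frac{is/N}{e^\epsilon+is/N}\ge(s/9)^j.$$
Hence $s\psi(j)\le j\log(9/s)$. ∎

**Lemma 3.** *Let $2\le J\le m$, let $R$ be uniform on $[J]$, and let $a_J(j)=\sum_{i=J-j+1}^J1/i$ be the Savage scores. Then $\operatorname{Corr}(\psi(R),a_J(R))\ge\sqrt\theta$.*

*Proof.* Take one weight $e^\delta$, then $J-1$ weights equal to $1$, then zeros, and let $\delta\to0$. Each order of the $J$ positive items has probability $(1+\delta(1-a_J(R_1))+o(\delta))/J!$. Therefore
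$$\mathcal B\sim\frac{\delta^2}4\cdot\frac J{J-1}\operatorname{Var}a_J(R).$$
Maximum likelihood over the $J$ possible winners errs with probability at most $(J-1)e^{-r\mathcal B}$, so $E^*=\mathcal B$.

The variable $\psi(R_2)-\psi(R_1)$ has mean asymptotic to $\delta\frac J{J-1}\operatorname{Cov}(\psi(R),a_J(R))>0$. Its variance tends to $\frac{2J}{J-1}\operatorname{Var}\psi(R)$. By Cramér's theorem, the efficiency is at most the squared correlation plus $o(1)$. ∎

*Proof of Theorem 2.* Fix any $\theta>0$. For large $m$, the quadratic system violates Lemma 2. The Dowdall system violates Lemma 3, since its covariance is at most $\mathbb E[1/R]=O(\log J/J)$ and its variance has order $1/J$. This proves the second assertion.

Now suppose some $\theta>3/4$ is attained for infinitely many $m$. By Lemma 2 and a diagonal argument, there is a non-decreasing $\psi$ on the positive integers with $\psi(1)=0$, $\psi(2)=1$ and $\psi(j)\le K'j$, which satisfies Lemma 3 for every $J$.

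Fix $\tau$ with $3/2<\tau<\sqrt{3\theta}$. We have $\operatorname{Var}a_J(R)=1-\frac1J\sum_{i\le J}\frac1i\to1$ and $\operatorname{Var}(R/J)\le1/12$. By Lemma 3 and the Cauchy-Schwarz inequality, for all $J\ge J_0$,
$$\operatorname{Cov}(\psi(R),a_J(R))\ge2\tau\operatorname{Cov}(\psi(R),R/J).$$
For $x=j/J<1$,
$$\operatorname{Cov}(\mathbf 1\{R>j\},a_J(R))=(1-x)a_J(j)\le(1-x)\log\frac1{1-x},$$
$$\operatorname{Cov}(\mathbf 1\{R>j\},R/J)=\frac{x(1-x)}2.$$
Put $d_j=\psi(j+1)-\psi(j)\ge0$. Put $g(x)=(1-x)(\log\frac1{1-x}-\tau x)$ for $x<1$, and $g(x)=0$ otherwise. Then
$$\sum_jd_j\,g(j/J)\ge0\qquad\text{for all }J\ge J_0.\tag{10}$$

The function $g$ is negative on an interval $(0,x_0)$ and nonnegative afterwards. Also $\int_0^1g=\frac14-\frac\tau6<0$. Choose $\nu>0$ with $\int_0^1x^\nu g(x)\,dx<0$. By convergence of Riemann sums,
$$j^{1+\nu}\sum_{J\ge1}J^{-2-\nu}g(j/J)\longrightarrow\int_0^1x^\nu g(x)\,dx\qquad(j\to\infty).$$
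So this sum is negative for all $j$ beyond some $j_0$. Its terms are first nonnegative and then negative, so all its tails are negative too. Enlarging $J_0$ beyond $j_0/x_0$ covers the remaining $j$. Thus
$$\sum_{J\ge J_0}J^{-2-\nu}g(j/J)<0\qquad\text{for every }j\ge1.$$

Multiply (10) by $J^{-2-\nu}$ and sum over $J\ge J_0$. The double sum converges absolutely, because $g$ is bounded and $\psi(J)\le K'J$. It is nonnegative by (10). Summing over $J$ first shows that it is negative, since $d_1=1$. This is a contradiction. ∎

*Proof of Theorem 3.* We may assume $\eta\ge2$. Then $k,m\ge3$ and $\pi'\ge\pi/2$. Take $k-1$ weights equal to $\eta$, one weight $e^\delta$, then $\lceil1/\pi\rceil\le n-k$ weights equal to $1$, then zeros. For this instance $\kappa\le2$, and
$$V\ge\pi\pi'(k-1)(k-2)\frac{\eta^2}{(1+\eta)^2(1+2\eta)}\ge\eta/K.$$
By (6), (7) and Cramér's theorem, linear scores have exponent at most $K\rho\delta^2/\eta$ for small $\delta$.

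A two-stage estimator does better. First select the $k-1$ largest linear scores. By Hoeffding's inequality, the error exponent of this step stays bounded away from zero as $\delta\to0$. Then move these items to the bottom of every ranking, and select the winner by linear scores.

If the first step is correct, the second step sees the instance in which the $k-1$ large weights are replaced by zero. That instance has $\kappa\ge1/4$. By (4), $E^*\ge\rho\delta^2/160$ for small $\delta$. ∎

## VII. Conclusion

For a close race under the PL model, the best efficiency that a scoring system can guarantee uniformly in $n$, $m$ and the weights is $3/4$, and Borda's linear scores attain it. For top-$k$ selection, the worst-case loss of linear scores is governed by the number of top items per subset. It remains open whether the term $K\delta$ in Theorem 1 can be removed, and which system is best for a fixed $m$.

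## Appendix

*Proof of Lemma 1.* Zero rates may be discarded. Put
$$x_i=\frac{s_i}{1+s_i}\le\frac12,\qquad Z_i=s_i\mathbf 1\{T_i>T\}-x_i,\qquad Z=\sum_iZ_i,\qquad\mu=1+\sum_ix_i.$$
Then $1+S=\mu+Z$ and $\mathbb EZ=0$. By the Cauchy-Schwarz inequality,
$$\mu^2\le\mathbb E\frac1{1+S}\cdot\mathbb E[(\mu+Z)(\mu-Z)^2]=\mathbb E\frac1{1+S}\cdot\big(\mu^3-\mu\mathbb EZ^2+\mathbb EZ^3\big).$$
Since $1+\sigma=\mu-\frac13\sum_ix_i(4x_i-1)$, it suffices to prove
$$\Psi:=3\mu\,\mathbb EZ^2-3\,\mathbb EZ^3-\mu^2\sum_ix_i(4x_i-1)\ge0.$$

For distinct $i,j,l$, put
$$t_i=x_i(1-s_i),\qquad q_{ij}=q(s_i,s_j)=\frac{x_ix_j}{1-x_ix_j},\qquad\phi_{ij}=\frac{s_l(2-s_i-s_j)}{1+s_i+s_j+s_l}.$$
All clocks in a set $A$ exceed $T$ with probability $1/(1+\sum_{i\in A}s_i)$. Also $Z_i^2=s_ix_i^2-t_iZ_i$. These two facts give
$$\mathbb EZ_i^2=s_ix_i^2,\quad\mathbb EZ_i^3=-t_is_ix_i^2,\quad\mathbb EZ_iZ_j=x_ix_jq_{ij},\quad\mathbb EZ_i^2Z_j=-t_ix_ix_jq_{ij},$$
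$$\mathbb EZ_iZ_jZ_l=-\tfrac13x_ix_jx_l\sum_{\rm cyc}q_{ij}\phi_{ij}.$$
Expand $\Psi$ and group its terms by the set of indices involved. We show that each group is nonnegative.

*One index.* With $x=x_i$, the group equals
$$3(1+x+t_i)s_ix^2-(1+x)^2x(4x-1)=\frac{x(1-2x)^2(1-3x^2-x^3)}{(1-x)^2}\ge0.$$

*Two indices.* With $x=x_i$ and $y=x_j$, the group equals $xy[f(x,y)+f(y,x)]$, where
$$\begin{aligned}f(x,y)&=3q_{ij}(1+2x+3t_i)+3s_ix+2-5x-8x^2-4xy\\&=\frac{3xy}{1-xy}\cdot\frac{1+4x-8x^2}{1-x}+\frac{2-7x+8x^3}{1-x}-4xy.\end{aligned}$$
It suffices to show that $f(x,y)\ge\frac{10}3(y-x)$ on $[0,\frac12]^2$. We have
$$1-x-x(1+4x-8x^2)=(1-2x)(1-4x^2)\ge0.$$
Hence $\partial_yf\le3(1-x/2)^{-2}-4x\le\frac{10}3$, where the last step uses convexity and the values at $x=0$ and $x=\frac12$. So only $y=\frac12$ needs checking. There,
$$f(x,\tfrac12)-\tfrac53(1-2x)=\frac{2(1-2x)(1-6x+8x^2+6x^3)}{3(2-x)(1-x)}.$$
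The cubic is clearly nonnegative for $x\le1/6$. It equals $(1-3x)^2+x^2(6x-1)$, which covers $x\ge1/6$.

*Three indices.* Put $\bar x_i=1-2x_i=(1-s_i)/(1+s_i)$. The group equals $2x_ix_jx_l$ times
$$3\sum_{\rm cyc}q_{ij}(1+\phi_{ij})+3-4(x_i+x_j+x_l)=\sum_{\rm cyc}\Big[\bar x_i\bar x_j-q_{ij}(1-4x_ix_j-3\phi_{ij})\Big].\tag{11}$$
Let $\Sigma=s_i+s_j\le2$. Then
$$1-4x_ix_j=\frac{1+\Sigma-3s_is_j}{1+\Sigma+s_is_j}\le\frac{3(2-\Sigma)}{2+\Sigma}.$$
Indeed, the right side is at least $1$ if $\Sigma\le1$. Otherwise $s_is_j\ge\Sigma-1$ bounds the left side by $(2-\Sigma)/\Sigma$, which is at most the right side.

Moreover $\frac{2+\Sigma}{1+\Sigma+s_l}\ge\frac4{3+s_l}$. Consequently $3\phi_{ij}\ge(1-4x_ix_j)\frac{4s_l}{3+s_l}$, and
$$1-4x_ix_j-3\phi_{ij}\le(1-4x_ix_j)\frac{3(1-s_l)}{3+s_l}\le\tfrac32(\bar x_i+\bar x_j)\bar x_l.$$
Since $q_{ij}\le1/3$, the subtracted terms in (11) total at most $\sum_{\rm cyc}\bar x_i\bar x_j$. ∎

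*Proof of Theorem 4.* Missing observations turn the Bhattacharyya coefficient $B$ of a subset into $1-p+pB\ge B^p$. Hence $E^*\le p\mathcal B$.

The coupling in the proof of Theorem 1 is unchanged. It therefore suffices to prove Proposition 2 for loss counting and small $\delta$, with the exponent multiplied by $p/(4-3p)$.

Take $Y_{\mathcal A}=D_b-D_a$, where the count of an absent item is zero. This leaves $Y$ unchanged. Multiplying each $Y_{\mathcal A}$ by its observation indicator multiplies the mean (6) and the bound (9) by $p$. The variance of the term becomes
$$p\operatorname{Var}Y_{\mathcal A}+p(1-p)(\mathbb EY_{\mathcal A})^2.$$

We claim that $(\mathbb EY_{\mathcal A})^2\le3\operatorname{Var}Y_{\mathcal A}$. Suppose first that $\mathcal A$ contains just one item $v$ of $\{a,b\}$. Its loss probabilities $x_i=w_i/(w_v+w_i)$ satisfy $x_i^2\le x_i(1-x_i)$ and $x_ix_j\le3\Gamma_{v;ij}$, because $w_i,w_j\le w_v$. Summing gives the claim.

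Suppose next that $\mathcal A$ contains both items, and let $C_{\mathcal A}$ be the sum of $c_i$ over its opponents. The calculations behind (6) and (7) give
$$\mathbb EY_{\mathcal A}=O(\delta)(1+C_{\mathcal A}),\qquad\operatorname{Var}Y_{\mathcal A}\ge(1-O(\delta))(1+2C_{\mathcal A}^2).$$
The claim again follows for small $\delta$.

The total variance is thus at most $p(4-3p)\operatorname{Var}Y$. Taking $\lambda=\delta h/(2(4-3p))$ in the proof of Proposition 2 completes the argument. ∎

## References

[1] W. Chen, R. Zhou, C. Tian and C. Shen, "On top-$k$ selection from $m$-wise partial rankings via Borda counting," arXiv:2204.05742, 2022.

[2] N. B. Shah and M. J. Wainwright, "Simple, robust and optimal ranking from pairwise comparisons," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] M. Jang, S. Kim, C. Suh and S. Oh, "Optimal sample complexity of $M$-wise data for top-$K$ ranking," *NeurIPS*, 2017.

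[4] P. Chen, C. Gao and A. Y. Zhang, "Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method," *Ann. Statist.*, vol. 50, 2022.

[5] R. Han and Y. Xu, "A unified analysis of likelihood-based estimators in the Plackett-Luce model," arXiv:2306.02821, 2023.

[6] D. Nguyen, "Efficient and accurate top-$K$ recovery from choice data," *UAI*, 2022.

[7] N. Garg, L. Gelauff, S. Sakshuwong and A. Goel, "Who is in your top three? Optimizing learning in elections with many candidates," arXiv:1906.08160, 2019.

[8] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, vol. 27, 1956.

[9] I. R. Savage, "Contributions to the theory of rank order statistics: The two-sample case," *Ann. Math. Statist.*, vol. 27, 1956.

[10] J. Hájek and Z. Šidák, *Theory of Rank Tests*. Academic Press, 1967.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
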